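\documentclass[10pt]{article}
\usepackage[a4paper, margin=2cm]{geometry}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb, amsthm}
\usepackage[parfill]{parskip}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\newcommand{\mc}{\mathcal}
\newcommand{\proj}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Error Analysis of Streaming Tensor Train Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The Streaming Tensor Train Approximation (STTA) of Kressner, Vandereycken, and Voorhaar compresses a tensor of order $d$ from two-sided random sketches. In this work we give a short, self-contained proof of their error bound for Gaussian sketches. A Gaussian oblique projector equals an orthogonal projector plus centered noise, and the resulting bias--variance identity reduces the analysis to a scalar recursion. No error bound for randomized matrix approximation is assumed. The proof also gives more than the original theorem: it controls the mean squared error, has smaller constants, and needs no rank assumption. When the left sketches are somewhat more than twice as large as the right ones, it replaces the exponential dependence on $d$ by a factor $\sqrt{d-1}$.
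\end{abstract}

\section{Introduction}

This work simplifies the error analysis of the Streaming Tensor Train Approximation (STTA)~\cite{KVV}, a one-pass method for approximating a tensor $\mc T\in\R^{n_1\times\cdots\times n_d}$ by a tensor train (TT)~\cite{Oseledets}. The main result on this method, \cite[Theorem~3.2]{KVV}, states that Gaussian sketches lead to an expected error within an explicit factor of the best TT approximation error for a slightly smaller rank.

STTA descends from two methods for a matrix $A$. The Halko--Martinsson--Tropp (HMT) method~\cite{HMT} draws a random \emph{dimension reduction matrix} (DRM) $X$ and projects $A$ orthogonally onto the range of $AX$. The generalized Nystr\"om (GN) method~\cite{CW,TYUC,Nakatsukasa} draws a second DRM $Y$ and applies the oblique projector $AX(Y^\top AX)^\dagger Y^\top$ instead. STTA amounts to applying $d-1$ such projectors, one for each unfolding of $\mc T$. They are neither contractions nor commuting, which is the difficulty in the analysis.

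The proof in~\cite{KVV} expands the error into a telescoping sum of products of projectors. It then estimates how much an oblique projector can enlarge a fixed matrix, and removes the projectors from each summand by repeated conditioning. What remains is a GN error, for which \cite[Theorem~4.3]{TYUC} is quoted. That theorem rests on the HMT bound \cite[Theorem~10.5]{HMT}, which in turn rests on the deterministic estimate \cite[Theorem~9.1]{HMT}. The only other proof we know of is the extension to tree tensor networks by Bucci and Verzella~\cite{BV}, and it follows the same steps.

In this work, we keep two ingredients of~\cite{KVV}: the description of STTA by projectors, and the splitting of a Gaussian DRM along a subspace and its complement. In~\cite{KVV}, the two terms produced by this splitting are separated by the triangle inequality. We use instead that one of them has mean zero. This gives an identity (Lemma~\ref{lem:bv}) that covers both the error created by a projector and the error inherited from its predecessors. Applied to the transpose, the same identity handles the right DRMs. The telescoping sum, the norm estimate for products of projectors, and the three quoted matrix theorems are thus replaced by one lemma and one scalar recursion.

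The matrix facts that we use are not new, and we include their short proofs. Lemma~\ref{lem:bv} restates the mean and variance of a least-squares solution computed from a Gaussian sketch; see Bartan and Pilanci~\cite{BP} and Epperly and Webber~\cite[Theorem~2.1 and Lemma~5.1]{EW}. The same computation underlies the GN bounds in~\cite{TYUC,Nakatsukasa}. Deducing low-rank approximation bounds from sketched least squares is an idea of Sarl\'os~\cite{Sarlos}; see also~\cite{CW}. Closest in spirit is the analysis of a one-pass Tucker approximation by Sun et al.~\cite{Sun}, which also exploits vanishing cross terms and avoids exponential constants by oversampling by a factor of about two. In that setting, however, the projectors act on different modes and commute. Our contribution is the recursion~\eqref{eq:step}, which needs no relation between the projectors, together with its consequences for STTA.

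\subsection{Notation and preliminaries}

The unfolding $\mc T^{\le\mu}$ is the matrix with entry $\mc T[i_1,\dots,i_d]$ in row $(i_1,\dots,i_\mu)$ and column $(i_{\mu+1},\dots,i_d)$, where multi-indices are ordered lexicographically. It is a row vector for $\mu=0$ and a column vector for $\mu=d$. A tensor has TT rank at most $(r_1,\dots,r_{d-1})$ if its $\mu$th unfolding has rank at most $r_\mu$ for every $\mu$.

For a random matrix or tensor $A$ we use the norm $\rms{A}:=(\E\|A\|_F^2)^{1/2}$, which dominates $\E\|A\|_F$. For matrices $M$ and $Y$ with equally many rows, we write
\[
 \proj_M:=MM^\dagger,\qquad \proj_M^\perp:=I-\proj_M,\qquad \proj_{M,Y}:=M(Y^\top M)^\dagger Y^\top,
\]
with $\dagger$ the Moore--Penrose pseudoinverse.

A Gaussian matrix has independent standard normal entries. If $Z\in\R^{s\times k}$ is Gaussian and $k<s-1$, then $Z$ has full column rank almost surely and
\begin{equation}\label{eq:wishart}
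 \E\|Z^\dagger\|_F^2=\E\operatorname{trace}\big[(Z^\top Z)^{-1}\big]=\frac{k}{s-k-1}.
\end{equation}
This classical formula holds because the $j$th diagonal entry of $(Z^\top Z)^{-1}$ is the inverse squared distance from the $j$th column of $Z$ to the span of the others. It is therefore distributed as $1/\chi^2_{s-k+1}$, which has mean $1/(s-k-1)$.

\section{Randomized projections of matrices}

We begin with the only Gaussian computation of the proof. It is important that the matrix $B$ being projected may differ from the matrix $A$ being approximated.

\begin{lemma}\label{lem:bv}
Let $A,B\in\R^{m\times n}$ and $M\in\R^{m\times p}$ be fixed, and let $Y\in\R^{m\times s}$ be Gaussian. If $\rank M\le k<s-1$, then
\begin{equation}\label{eq:bv}
 \E\|A-\proj_{M,Y}B\|_F^2\le\|A-\proj_MB\|_F^2+\frac{k}{s-k-1}\,\|\proj_M^\perp B\|_F^2,
\end{equation}
with equality when $\rank M=k$.
\end{lemma}

\begin{proof}
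The fraction increases with $k$ and the case $M=0$ is trivial, so we may assume $\rank M=k\ge1$. Write $M=QR$, where $Q$ has $k$ orthonormal columns and $R$ has full row rank. The matrix $Z:=Y^\top Q$ is Gaussian and has full column rank almost surely. Hence $(ZR)^\dagger=R^\dagger Z^\dagger$ and $\proj_{M,Y}=QZ^\dagger Y^\top$. Inserting $B=QQ^\top B+W$ with $W:=\proj_M^\perp B$ gives
\[
 A-\proj_{M,Y}B=(A-\proj_MB)-QZ^\dagger Y^\top W.
\]
Because $Q^\top W=0$, the jointly normal matrices $Z$ and $Y^\top W$ are independent. Moreover, $Y^\top w\sim\mathrm N(0,\|w\|_2^2I)$ for each column $w$ of $W$. Conditionally on $Z$, the last term above therefore has mean zero and expected squared norm $\|Z^\dagger\|_F^2\|W\|_F^2$. Expanding the square and using~\eqref{eq:wishart} proves the claim.
\end{proof}

The HMT bound follows at once. Let $X\in\R^{n\times r}$ be Gaussian, let $A_{\hat r}$ be the SVD of $A$ truncated to rank $\hat r<r-1$, and take $M=A_{\hat r}^\top$, so that $\proj_MA^\top=A_{\hat r}^\top$. The columns of $(\proj_{M,X}A^\top)^\top$ lie in the range of $AX$, and $\proj_{AX}A$ is the matrix closest to $A$ with this property. Lemma~\ref{lem:bv} thus yields
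\begin{equation}\label{eq:range}
 \E\|\proj_{AX}^\perp A\|_F^2\le\E\|A^\top-\proj_{M,X}A^\top\|_F^2\le\Big(1+\frac{\hat r}{r-\hat r-1}\Big)\|A-A_{\hat r}\|_F^2.
\end{equation}

\section{Streaming TT approximation as a sweep}

STTA uses right DRMs $X_\mu\in\R^{(n_{\mu+1}\cdots n_d)\times r_\mu^R}$ and left DRMs $Y_\mu\in\R^{(n_1\cdots n_\mu)\times r_\mu^L}$ for $\mu=1,\dots,d-1$. With $Y_0=X_d=1$ and $e_i$ the $i$th unit vector of length $n_\mu$, it forms the sketches
\[
 \Psi_\mu[i]:=(Y_{\mu-1}\otimes e_i)^\top\mc T^{\le\mu}X_\mu\quad(\mu\le d),\qquad
 \Omega_\mu:=Y_\mu^\top\mc T^{\le\mu}X_\mu\quad(\mu\le d-1),
\]
and returns the tensor train
\begin{equation}\label{eq:stta}
 \tilde{\mc T}[i_1,\dots,i_d]:=\Psi_1[i_1]\,\Omega_1^\dagger\,\Psi_2[i_2]\,\Omega_2^\dagger\cdots\Omega_{d-1}^\dagger\,\Psi_d[i_d].
\end{equation}

Evaluating this product from right to left gives the projector form of~\cite[Section~3.1]{KVV}. Define tensors $\mc S_d,\dots,\mc S_1$ of the same size as $\mc T$ by $\mc S_d:=\mc T$ and
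\begin{equation}\label{eq:sweep}
 \mc S_\mu^{\le\mu}:=\proj_{\mc T^{\le\mu}X_\mu,Y_\mu}\,\mc S_{\mu+1}^{\le\mu}
 =\mc T^{\le\mu}X_\mu\,\Omega_\mu^\dagger\,Y_\mu^\top\mc S_{\mu+1}^{\le\mu},\qquad\mu=d-1,\dots,1.
\end{equation}
Then $\mc S_1=\tilde{\mc T}$. Indeed, fix $(i_1,\dots,i_d)$ and let $w_\mu$ be column $(i_\mu,\dots,i_d)$ of $Y_{\mu-1}^\top\mc S_\mu^{\le\mu-1}$. Multiplying~\eqref{eq:sweep} by $(Y_{\mu-1}\otimes e_{i_\mu})^\top$ and selecting column $(i_{\mu+1},\dots,i_d)$ shows that $w_\mu=\Psi_\mu[i_\mu]\,\Omega_\mu^\dagger\,w_{\mu+1}$. Since $w_d=\Psi_d[i_d]$, the entry $w_1=\mc S_1[i_1,\dots,i_d]$ equals~\eqref{eq:stta}.

\subsection{Error analysis}

Given comparison ranks $\hat{\mathbf r}=(\hat r_1,\dots,\hat r_{d-1})$, we abbreviate
\[
 \rho_\mu:=\frac{r_\mu^R}{r_\mu^L-r_\mu^R-1},\qquad
 \hat\rho_\mu:=\frac{\hat r_\mu}{r_\mu^R-\hat r_\mu-1},\qquad
 \tau_\mu:=\Big(\sum_{k>\hat r_\mu}\sigma_k(\mc T^{\le\mu})^2\Big)^{1/2},
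\]
where $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values.

\begin{theorem}\label{thm:main}
Let all DRMs $X_\mu,Y_\mu$ be independent and Gaussian, with $r_\mu^R<r_\mu^L-1$ and $\hat r_\mu<r_\mu^R-1$ for $\mu=1,\dots,d-1$. Let $\mc T_{\hat{\mathbf r}}$ be a best approximation of $\mc T$ of TT rank at most $\hat{\mathbf r}$. Then
\begin{equation}\label{eq:main}
 \E\|\tilde{\mc T}-\mc T\|_F\le\rms{\tilde{\mc T}-\mc T}
 \le\sum_{\mu=1}^{d-1}\Big[\prod_{\alpha=1}^{\mu-1}\gamma_\alpha\Big]c_\mu'\,\tau_\mu
 \le\bigg(\sum_{\mu=1}^{d-1}\Big[\prod_{\alpha=1}^{\mu-1}\gamma_\alpha\Big]c_\mu'\bigg)\|\mc T_{\hat{\mathbf r}}-\mc T\|_F,
\end{equation}
where $\gamma_\mu:=\max\{1,\sqrt{\rho_\mu}\}$ and $c_\mu':=\sqrt{1+\rho_\mu}\,\sqrt{1+\hat\rho_\mu}$.
\end{theorem}

\begin{proof}
We follow the error $\varepsilon_\mu:=\rms{\mc T-\mc S_\mu}$ along the sweep~\eqref{eq:sweep}, starting from $\varepsilon_d=0$. For fixed $\mu<d$, let $A=\mc T^{\le\mu}$, $B=\mc S_{\mu+1}^{\le\mu}$, $M=AX_\mu$, and
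\[
 a=\rms{\proj_M^\perp A},\qquad u=\rms{\proj_M(A-B)},\qquad v=\rms{\proj_M^\perp(A-B)}.
\]
Then $u^2+v^2=\varepsilon_{\mu+1}^2$, and $a^2\le(1+\hat\rho_\mu)\tau_\mu^2$ by~\eqref{eq:range}. Since $B$ involves only DRMs of index larger than $\mu$, the matrix $Y_\mu$ is independent of $(M,B)$. We apply Lemma~\ref{lem:bv} conditionally on $(M,B)$ and take expectations:
\begin{equation}\label{eq:step}
 \varepsilon_\mu^2\le\rms{A-\proj_MB}^2+\rho_\mu\rms{\proj_M^\perp B}^2\le a^2+u^2+\rho_\mu(a+v)^2.
\end{equation}
The second step uses Pythagoras for $A-\proj_MB=\proj_M^\perp A+\proj_M(A-B)$ and the triangle inequality for $\proj_M^\perp B=\proj_M^\perp A-\proj_M^\perp(A-B)$. The right-hand side of~\eqref{eq:step} is the squared length of $(a,0,\sqrt{\rho_\mu}\,a)+(0,u,\sqrt{\rho_\mu}\,v)\in\R^3$, and so
\[
 \varepsilon_\mu\le\sqrt{1+\rho_\mu}\;a+\sqrt{u^2+\rho_\mu v^2}\le c_\mu'\tau_\mu+\gamma_\mu\varepsilon_{\mu+1}.
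\]
Iterating this inequality bounds $\varepsilon_1=\rms{\tilde{\mc T}-\mc T}$ as claimed. Finally, $\mc T_{\hat{\mathbf r}}^{\le\mu}$ has rank at most $\hat r_\mu$, so that $\tau_\mu\le\|\mc T_{\hat{\mathbf r}}-\mc T\|_F$ by the Eckart--Young theorem.
\end{proof}

Theorem~3.2 of~\cite{KVV} consists of the last two bounds in~\eqref{eq:main} for $\E\|\tilde{\mc T}-\mc T\|_F$, with the same $c_\mu'$ and with $c_\alpha=1+\sqrt{\rho_\alpha}$ in place of $\gamma_\alpha$. Because $\gamma_\alpha\le c_\alpha$, it is now proved in full, and its assumption $\rank\mc T^{\le\mu}\ge r_\mu^R$ was not needed. The GN bound of~\cite{TYUC} is recovered as the case $d=2$.

\subsection{Dependence on the order}

We record two by-products, which play no role in the proof above. If $r_\mu^L\ge2r_\mu^R+1$ for all $\mu$, then every $\gamma_\mu$ equals one and the products in~\eqref{eq:main} disappear, whereas $c_\mu>1$ for any amount of oversampling. With one more column, the squared errors add up, which gives the growth $\sqrt{d-1}$ suggested by the experiments in~\cite[Section~5.7]{KVV}.

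\begin{corollary}\label{cor:sqrt}
In the setting of Theorem~\ref{thm:main}, suppose that $r_\mu^L>2r_\mu^R+1$ for all $\mu$. Then
\[
 \E\|\tilde{\mc T}-\mc T\|_F^2\le\sum_{\mu=1}^{d-1}\frac{1+\hat\rho_\mu}{1-\rho_\mu}\,\tau_\mu^2.
\]
In particular, $r_\mu^R=2\hat r_\mu+1$ and $r_\mu^L=3r_\mu^R+1$ give $\rms{\tilde{\mc T}-\mc T}\le2\sqrt{d-1}\,\|\mc T_{\hat{\mathbf r}}-\mc T\|_F$.
\end{corollary}

\begin{proof}
Since $0<\rho_\mu<1$, the Cauchy--Schwarz inequality gives $(a+v)^2\le a^2/(1-\rho_\mu)+v^2/\rho_\mu$. Hence~\eqref{eq:step} implies $\varepsilon_\mu^2\le\varepsilon_{\mu+1}^2+a^2/(1-\rho_\mu)$. It remains to insert $a^2\le(1+\hat\rho_\mu)\tau_\mu^2$ and sum over $\mu$. The particular choice of ranks corresponds to $\hat\rho_\mu=1$ and $\rho_\mu=1/2$.
\end{proof}

\paragraph{Smaller left sketches.}
Below the threshold $r_\mu^L=2r_\mu^R+1$, the mean squared error can grow exponentially with $d$. Take $\mc T=\sum_{i=1}^ne_i\otimes\cdots\otimes e_i$, $r_\mu^R=r<n$, and $r_\mu^L=s$ with $r+1<s\le2r$, so that $\rho_\mu=\rho>1$. In the notation of the proof of Theorem~\ref{thm:main}, we have $A=UV^\top$, where $U$ and $V$ have $n$ orthonormal columns. As $V^\top X_\mu$ is Gaussian, the range of $M$ is a uniformly distributed $r$-dimensional subspace of the range of $U$, and $\E\proj_M=\frac rnUU^\top$. Since $M$ and $B$ are independent, it follows that $\rms{\proj_M^\perp B}^2\ge(1-\frac rn)\rms{B}^2$. The equality case of Lemma~\ref{lem:bv}, with zero as the matrix being approximated, now gives
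\[
 \rms{\mc S_\mu}^2=\rms{B}^2+(\rho-1)\rms{\proj_M^\perp B}^2\ge q\,\rms{\mc S_{\mu+1}}^2,\qquad q:=1+(\rho-1)\Big(1-\frac rn\Big)>1.
\]
Therefore $\rms{\tilde{\mc T}-\mc T}\ge(q^{(d-1)/2}-1)\|\mc T\|_F$, while $\|\mc T_{\hat{\mathbf r}}-\mc T\|_F\le\|\mc T\|_F$.

\section{Conclusions}

This paper derived the error bound for STTA with Gaussian DRMs from one bias--variance identity, applied once to each left and each right DRM. The resulting recursion improves the constants of~\cite{KVV} and identifies $r_\mu^L=2r_\mu^R+1$ as the point at which the worst-case mean squared error ceases to grow exponentially with the order. The argument needs DRMs that are Gaussian and independent across the modes. It therefore does not cover the TT-structured DRMs that are also used in~\cite{KVV}.

\end{document}
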